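\documentclass[a4paper,11pt]{article}
\usepackage[margin=27mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\opt}{\mathsf{opt}}
\newcommand{\buf}{\mathsf{buf}}
\newcommand{\Out}{\mathrm{Out}}
\newcommand{\In}{\mathrm{In}}
\newcommand{\Z}{\mathbb{Z}}

\title{Reallocating Uniform-Size Products: With Even Carry Capacities,\\ Neither Extra Storage Nor Waiting Helps}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the reallocation problem of Ishii, Kawahara, Makino and Ono, products with fixed transit times are moved between warehouses that have limited storage, carry-out and carry-in capacities. We study products of uniform size with arbitrary transit times. We prove that if the carry-out and carry-in capacities are all even, or more generally have a common divisor greater than one, then the minimum completion time does not decrease when storage is made unlimited and products are allowed to wait on the way. Under the same assumption, we compute in polynomial time a schedule that respects every capacity and has completion time $\opt+O(1+\log\opt)$. The error is at most one when the capacities are also at least a sufficiently large logarithm of the load, and finding the optimum remains NP-hard in that case. For arbitrary capacities we obtain $2\opt+O(1+\log\opt)$. The previous guarantee for uniform size was a factor of $4$, and it required unlimited storage. The method also shows that exact and minimum delays give the same optimal makespan in the two-machine flow shop with unit operations, and it proves the analogue of the Haxell--Wilfong--Winkler delay colouring conjecture for every common capacity $d\ge2$.
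\end{abstract}

\section{Introduction}\label{sec:intro}

{\large\bf Problem setting}:
A collection of products is spread over several warehouses. Product $p$ has to go from warehouse $s(p)$ to warehouse $t(p)$, and the trip takes exactly $\tau(p)$ time units. A warehouse $w$ can store $c(w)$ products, and in one time unit it can send $d^+(w)$ products and receive $d^-(w)$. The \emph{reallocation problem}, introduced by Ishii, Kawahara, Makino and Ono~\cite{IKMO}, asks for departure times that respect these limits and finish as early as possible. Throughout this paper all products have the same size, which is why we measure capacities in products. The transit times are arbitrary. As in~\cite{IKMO}, each warehouse is large enough for its initial contents, and also for its final contents.

Two features tie the departure times together. A product cannot wait on the road, so its departure determines its arrival. A full warehouse has to send before it can receive. If we drop both features, allowing products to wait and making storage unlimited, we obtain what we call the \emph{buffered problem}. Its optimum $\buf$ is a lower bound on the true optimum $\opt$.

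For example, take two full warehouses with four products each, and let all carry-out and carry-in capacities be $2$. The first warehouse sends products with transit times $2,2,1,1$ to the second. The second sends four products with transit time $2$ to the first, two at time $0$ and two at time $1$. If the first warehouse dispatches its slow products at time $0$ and its fast ones at time $1$, all four reach the second warehouse at time $2$. In the buffered problem two of them wait, and everything is done at time $3$. Without waiting this plan is infeasible, but dispatching the fast products first also finishes at time $3$ and never overfills a warehouse. We show that such a repair exists in every network with even capacities.

\medskip
\noindent{\large\bf Applications and related work}:
Ishii et al.~\cite{IKMO} solve the uniform-size problem in polynomial time when the transit times are equal, and show that it is strongly NP-hard otherwise. For unequal transit times they give a $4$-approximation if storage is unlimited, and a $2$-approximation if all carry-in (or all carry-out) capacities are unlimited. When all three capacities are finite, their guarantee for unequal transit times requires doubling the storage and enlarging the other two capacities.

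The case of a single route with unit capacities is the two-machine flow shop with unit operations and exact delays. It is strongly NP-hard~\cite{YHL}, and the best published guarantee we know is the ratio $3/2$ of Ageev and Baburin~\cite{AB}.

A periodic version without storage limits arises in optical networks. Haxell, Wilfong and Winkler~\cite{HWW} conjectured that, with unit capacities, period $\Delta+1$ suffices when every node sends and receives at most $\Delta$ messages. For one sender and one receiver this follows from a theorem of M.~Hall~\cite{Hall}. Alon and Asodi~\cite{AA} proved the bound $\Delta+o(\Delta)$ for simple graphs and the conjecture for certain multigraphs. The cases $\Delta=3$ and $\Delta=4$ are treated in~\cite{Geo} and~\cite{EK}.

The value of waiting is a classical question for flows over time. Waiting is unnecessary for a maximum single-commodity flow~\cite{FF}, but with many commodities it can shorten the time horizon by a factor approaching $2$~\cite{GS}. Even capacities are known to simplify data migration without transit times~\cite{KKR}.

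\medskip
\noindent{\large\bf Our contribution}:
Our main result (Theorem~\ref{thm:main}) is that
\[
\opt=\buf
\]
whenever the carry-out and carry-in capacities have a common divisor $g\ge2$. This covers arbitrary even capacities, as well as any single capacity $d\ge2$ shared by all warehouses. In these cases the minimum completion time does not depend on the storage capacities at all, even if every warehouse starts and ends completely full. The proof converts any buffered solution into a feasible schedule in polynomial time.

The buffered problem is a packing problem with prefix constraints, and we solve it within an additive error
\[
h=\left\lceil \frac{10\log_2(2\rho d)}{d}\right\rceil=O\Bigl(1+\frac{\log\rho}{d}\Bigr).
\]
Here $d$ is the smallest carry-out or carry-in capacity, and the \emph{load} $\rho\le\opt$ is the largest number of steps that one warehouse needs to send, or to receive, its products. Table~\ref{tab:results} lists the resulting guarantees. The algorithms are deterministic, run in polynomial time with binary transit times, and enlarge no capacity.

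\begin{table}[ht]
\centering\small
\caption{Results for uniform product size and arbitrary warehouse capacities.}\label{tab:results}
\medskip
\begin{tabular}{|l|l||l|l|}\hline
carry-out/in capacities & transit times & bound on $\opt$ & computed schedule\\ \hline\hline
common divisor $\ge2$ & general & $=\buf$ [Th.~\ref{thm:main}] & $\opt+h$ [Th.~\ref{thm:apx}]\\ \hline
$1$, on a single route & general & $=\buf$ [Th.~\ref{thm:shop}] & $\opt+h$ [Th.~\ref{thm:shop}]\\ \hline
general & equal parity & $\le\buf+1$ [Lem.~\ref{lem:parity}] & $\opt+h+1$ [Th.~\ref{thm:apx}]\\ \hline
all at least $2$ & general & $\le\frac32\buf+5$ [Lem.~\ref{lem:general}] & $\frac32(\opt+h)+5$ [Th.~\ref{thm:apx}]\\ \hline
general & general & $\le2\,\buf+5$ [Lem.~\ref{lem:general}] & $2(\opt+h)+5$ [Th.~\ref{thm:apx}]\\ \hline
\end{tabular}
\end{table}

The second row gives an additive $O(\log m)$ guarantee for the unit-time flow shop with exact delays and $m$ jobs. For periodic schedules, and capacities with a common divisor $g\ge2$, we determine the minimum period exactly: it is $\rho$ or $\rho+1$, according to a congruence condition (Theorem~\ref{thm:periodic}).

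Some hypothesis is needed in the main theorem, since $\opt>\buf$ can occur with unit capacities (Theorem~\ref{thm:example}). We do not know whether a logarithmic additive error is achievable for all capacities, and we do not prove the original, unit-capacity form of the delay colouring conjecture.

The main tool is an exchange that delays one departure by one step. It moves some products forward in time and others backward, in such a way that at most one warehouse gains stock, and only at a moment when it has room. The exchange is in the spirit of Hall's argument~\cite{Hall}. What makes it work in a network with storage is an edge colouring that fixes in advance the direction in which each product may move. Our rounding for the buffered problem follows Beck and Fiala~\cite{BF} and Karmarkar and Karp~\cite{KK}.

Section~\ref{sec:prelim} fixes notation. Section~\ref{sec:main} proves the main theorem, and Section~\ref{sec:apx} derives the approximation algorithms. Section~\ref{sec:nocap} treats the flow shop and periodic schedules, and Section~\ref{sec:hard} contains the negative results.

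\section{Preliminaries}\label{sec:prelim}

For integers $i,j$ we write $[i,j]=\{i,\dots,j\}$. Let $W$ be the set of warehouses and $P$ the set of $m$ products. Each product has a source $s(p)$, a sink $t(p)\ne s(p)$ and a positive integer transit time $\tau(p)$. Put
\[
P^+(w)=\{p\mid s(p)=w\},\qquad P^-(w)=\{p\mid t(p)=w\}.
\]
The capacities $d^+(w)$ and $d^-(w)$ are positive integers, and $c(w)\ge\max\{|P^+(w)|,|P^-(w)|\}$. A schedule $\varphi\colon P\to\Z_{\ge0}$ is \emph{feasible} if, for every warehouse $w$ and time $\theta$,
\begin{itemize}
\item[(i)] at most $d^+(w)$ products $p\in P^+(w)$ have $\varphi(p)=\theta$;
\item[(ii)] at most $d^-(w)$ products $p\in P^-(w)$ have $\varphi(p)+\tau(p)=\theta$;
\item[(iii)] $|\{p\in P^+(w)\mid\varphi(p)\ge\theta\}|+|\{p\in P^-(w)\mid\varphi(p)+\tau(p)\le\theta\}|\le c(w)$.
\end{itemize}
Its completion time is $\max_p(\varphi(p)+\tau(p))$. This is the model of~\cite{IKMO} with the common size scaled to one.

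Each warehouse has two \emph{ports}: an outgoing port with products $P^+(w)$ and capacity $d^+(w)$, and an incoming port with products $P^-(w)$ and capacity $d^-(w)$. We write $P_v$ and $d_v$ for the products and the capacity of a port $v$. A port with $d_v\ge|P_v|$ imposes no constraint, so its capacity may be raised to meet a divisibility hypothesis. Let $d=\min_v d_v$ and $\rho=\max_v\lceil|P_v|/d_v\rceil$.

A \emph{timetable of length $T$} is a pair of maps $a,b\colon P\to[0,T-1]$. It means that $p$ leaves at time $a(p)$ and enters its sink at time $b(p)+1$. We say that $p$ departs in \emph{step} $a(p)$ and arrives in step $b(p)$, and we call $b(p)-a(p)$ its \emph{lag}. The required lag is $\ell(p)=\tau(p)-1\ge0$. Let $\Out(w,\theta)$ and $\In(w,\theta)$ be the sets of products departing from and arriving at $w$ in step $\theta$. The \emph{stock} of $w$ after step $\theta\in\Z$ is
\[
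S(w,\theta)=|\{p\in P^+(w)\mid a(p)>\theta\}|+|\{p\in P^-(w)\mid b(p)\le\theta\}|,
\]
and it satisfies
\begin{equation}\label{eq:stock}
S(w,\theta)=S(w,\theta-1)-|\Out(w,\theta)|+|\In(w,\theta)|.
\end{equation}
A timetable is
\begin{itemize}
\item \emph{admissible} if always $|\Out(w,\theta)|\le d^+(w)$ and $|\In(w,\theta)|\le d^-(w)$;
\item \emph{feasible} if it is admissible and always $S(w,\theta)\le c(w)$;
\item \emph{buffered} if $b(p)-a(p)\ge\ell(p)$ for all $p$, and \emph{exact} if equality holds for all $p$.
\end{itemize}
For an exact timetable, $S(w,\theta)$ is the left side of (iii) at time $\theta+1$ with $\varphi=a$. Hence $\opt$ is the minimum length of a feasible exact timetable. We define $\buf$ as the minimum length of an admissible buffered timetable. Clearly $\rho\le\buf\le\opt$.

It is sometimes convenient to count arrivals from the end. Give $p$ the \emph{label} $x(p)=a(p)$ at its outgoing port and the label $y(p)=T-1-b(p)$ at its incoming port. An admissible buffered timetable of length $T$ is then the same as a choice of nonnegative integer labels such that each label occurs at most $d_v$ times at port $v$ and
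\begin{equation}\label{eq:labels}
x(p)+y(p)\le T-\tau(p)\qquad(p\in P).
\end{equation}
The timetable is exact when all these inequalities are equalities.

To \emph{compress} a labelling, sort the products of each port $v$ by label, and give the product of rank $r=0,1,\dots$ the new label $\lfloor r/d_v\rfloor$.

\begin{lemma}\label{lem:compress}
Compressing an admissible buffered timetable of length $T$ gives a feasible buffered timetable of length $T$.
\end{lemma}
\begin{proof}
No label increases, so the result is admissible and buffered. Fix $w$ and $\theta\in[0,T-1]$, and put $\lambda=(\theta+1)/T$. Since $|P^+(w)|\le Td^+(w)$, the number of departures from $w$ up to step $\theta$ is
\[
\min\{|P^+(w)|,(\theta+1)d^+(w)\}\ge\lambda|P^+(w)|.
\]
In the same way, at least $(1-\lambda)|P^-(w)|$ products arrive after step $\theta$. Therefore
\[
S(w,\theta)\le(1-\lambda)|P^+(w)|+\lambda|P^-(w)|\le c(w).\qedhere
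\]
\end{proof}

\section{Capacities with a Common Divisor}\label{sec:main}

\begin{theorem}\label{thm:main}
Suppose that the product size is uniform and that an integer $g\ge2$ divides all carry-out and carry-in capacities. Then every admissible buffered timetable of length $T$ can be converted in polynomial time into a feasible schedule with completion time at most $T$. In particular, $\opt=\buf$.
\end{theorem}

By Lemma~\ref{lem:compress}, storage is no obstacle as long as products may wait. Our task is to remove the waiting without losing feasibility. We first split the products into classes that are balanced at every warehouse and step. We use K\H{o}nig's theorem~\cite{Konig}: a bipartite multigraph of maximum degree at most $g$ has a proper edge colouring with $g$ colours.

\begin{lemma}\label{lem:colour}
Let $g\ge2$ divide all carry-out and carry-in capacities. Given an admissible timetable, we can partition $P$ in polynomial time into $g$ possibly empty classes such that every class $C$ satisfies the following for all $w$ and $\theta$.
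\begin{itemize}
\item[(a)] $|C\cap\Out(w,\theta)|\le d^+(w)/g$ and $|C\cap\In(w,\theta)|\le d^-(w)/g$.
\item[(b)] If $|\Out(w,\theta)|\le|\In(w,\theta)|$, then $|C\cap\Out(w,\theta)|\le|C\cap\In(w,\theta)|$. The same holds with $\Out$ and $\In$ interchanged.
\end{itemize}
\end{lemma}
\begin{proof}
If $g\ge m$, put each product in a class of its own when this satisfies (b); in all cases the following construction applies, and it is enough to carry it out with $\min\{g,m+1\}$ colours and leave the other classes empty.

Consider each pair $(w,\theta)$ at which some product departs or arrives. Divide $\Out(w,\theta)$ into \emph{full groups} of size $g$ and one \emph{residual group} of size $r^+\in[0,g-1]$. Divide $\In(w,\theta)$ likewise, with residual size $r^-$. Form a bipartite multigraph whose vertices are the groups. Each product is an edge joining the group of its departure to the group of its arrival. In addition, join the two residual groups of $(w,\theta)$ by $g-\max\{r^+,r^-\}$ dummy edges. All degrees are at most $g$. Take a proper edge colouring with $g$ colours, and let the classes be the sets of products of each colour.

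A class contains exactly one product of each full group and at most one of each residual group. Thus $|C\cap\Out(w,\theta)|\le\lceil|\Out(w,\theta)|/g\rceil\le d^+(w)/g$, and similarly for arrivals. This proves (a).

For (b), let $|\Out(w,\theta)|\le|\In(w,\theta)|$. If $\Out(w,\theta)$ has fewer full groups than $\In(w,\theta)$, the claim is immediate. Otherwise the numbers of full groups agree and $r^+\le r^-$, so the residual arrival group has degree exactly $g$ and sees every colour. A colour that occurs on a product of the residual departure group does not occur on the dummy edges of $(w,\theta)$. It therefore occurs on a product of the residual arrival group. The other case is symmetric.
\end{proof}

The next lemma is the heart of the proof.

\begin{lemma}[Exchange]\label{lem:exchange}
Let $g\ge2$ divide all carry-out and carry-in capacities. Let $(a,b)$ be a feasible timetable of length $T$ in which all lags are nonnegative, and let $q$ be a product with positive lag. Then we can find in polynomial time a feasible timetable $(a',b')$ of length $T$ in which every product other than $q$ keeps its lag, and
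\[
a'(q)=a(q)+1,\qquad b'(q)\in\{b(q),\,b(q)+1\}.
\]
\end{lemma}
\begin{proof}
Apply Lemma~\ref{lem:colour}. Let $F$ be the class containing $q$, and let $B$ be another class. Products of $F$ may move one step forward in time, products of $B$ may move one step backward, and all other products stay where they are.

\smallskip\noindent\emph{Heads and tails.}
Call the departure and the arrival of a product its two \emph{ends}. The \emph{gap} $(w,\theta)$ lies between steps $\theta$ and $\theta+1$ at warehouse $w$, and $\theta$ is its \emph{index}. When an end moves, it crosses one gap. The ends that may cross $(w,\theta)$ are of four kinds:
\[
\begin{array}{l|l|c}
\text{kind}&\text{ends}&\text{effect on }S(w,\theta)\\ \hline
F^+&\text{departures of }F\cap\Out(w,\theta)&+1\\
B^-&\text{arrivals of }B\cap\In(w,\theta+1)&+1\\
F^-&\text{arrivals of }F\cap\In(w,\theta)&-1\\
B^+&\text{departures of }B\cap\Out(w,\theta+1)&-1
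\end{array}
\]
Such a move changes no other stock value. The ends in $F^+\cup B^-$ are the \emph{heads} of the gap, and those in $F^-\cup B^+$ are its \emph{tails}. Every product of $F\cup B$ has exactly one head and one tail.

In each gap we match heads with tails in two stages. First form as many pairs as possible between $F^+$ and $B^+$, and as many as possible between $B^-$ and $F^-$. Then pair the remaining heads with the remaining tails until one of the two sets is exhausted.

We claim that
\begin{equation}\label{eq:tight}
\text{if }S(w,\theta)=c(w),\text{ then every head of the gap }(w,\theta)\text{ is matched.}
\end{equation}
Indeed, $S(w,\theta-1)$ and $S(w,\theta+1)$ are at most $c(w)$, so \eqref{eq:stock} gives
\[
|\Out(w,\theta)|\le|\In(w,\theta)|,\qquad|\In(w,\theta+1)|\le|\Out(w,\theta+1)|.
\]
Lemma~\ref{lem:colour}(b), applied to $F$ and to $B$, yields $|F^+|\le|F^-|$ and $|B^-|\le|B^+|$. So the gap has at least as many tails as heads.

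\smallskip\noindent\emph{The chain.}
Put $p_0=q$, and let $p_{i+1}$ be the product whose tail is matched with the head of $p_i$. A tail is matched with at most one head, so the first product that can repeat is $q$. We therefore obtain distinct products $p_0,\dots,p_k$ such that the head of $p_k$ is either unmatched (the chain is \emph{open}) or matched with the tail of $q$ (the chain is \emph{closed}).

Move the heads of $p_0,\dots,p_k$, together with the tails matched with them. Both ends of each of $p_1,\dots,p_k$ move in the same direction, so these products keep their lags. The departure of $q$ moves forward, and its arrival moves forward exactly when the chain is closed. The two ends of any matched pair either both move or both stay. It remains to check three conditions.

\smallskip\noindent\emph{Length.}
We show by induction that the head of each $p_i$ lies in a gap with index in $[0,T-2]$. For $q$ the index is $a(q)$, and $0\le a(q)<b(q)\le T-1$. For $i\ge1$, the tail of $p_i$ lies in the same gap as the head of $p_{i-1}$, so its index $\theta$ is in $[0,T-2]$. If $p_i\in F$, then $\theta=b(p_i)$ and the head has index $a(p_i)\in[0,\theta]$. If $p_i\in B$, then $\theta=a(p_i)-1$ and the head has index $b(p_i)-1\in[\theta,T-2]$. Thus every end that moves stays within $[0,T-1]$.

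\smallskip\noindent\emph{Storage.}
A matched pair has no net effect on any stock value. The only unmatched end that can move is the head of $p_k$. It raises one stock value by one, and by \eqref{eq:tight} that value was below capacity.

\smallskip\noindent\emph{Carry-out and carry-in capacities.}
Fix $w$ and $\theta$, and put $\delta=d^+(w)/g$. Suppose that $\Out(w,\theta)$ contains $n_F$ products of $F$ and $n_B$ products of $B$. By Lemma~\ref{lem:colour}(a), we have $n_F,n_B\le\delta$, and there are at most $(g-2)\delta$ other products in the set.

Across the gap $(w,\theta)$, this set can lose ends of $F^+$ and gain ends of $B^+$. Here $|F^+|=n_F$ and $|B^+|\le\delta$. First-stage pairs cancel, so the net gain is at most
\[
\max\{0,|B^+|-n_F\}\le\delta-n_F.
\]
Across the gap $(w,\theta-1)$ the roles of $F$ and $B$ are reversed, and the net gain is at most $\delta-n_B$. The new size of the set is therefore at most $(g-2)\delta+2\delta=d^+(w)$. The same argument with $F^-$ and $B^-$ applies to $\In(w,\theta)$.
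\end{proof}

A closed chain does not shorten the lag of $q$. It does push $q$ towards the end of the timetable, and this cannot go on for ever. This gives the following procedure.

\medskip
\noindent\fbox{\parbox{0.97\linewidth}{
{\bf Algorithm} {\sc RemoveWaiting}

{\bf Input:} an admissible buffered timetable of length $T$.

{\bf Output:} a feasible exact timetable of length $T$.
\begin{enumerate}
\item Compress the timetable.
\item For each product $q$ in turn: while $b(q)-a(q)>\ell(q)$, apply Lemma~\ref{lem:exchange} to $q$.
\end{enumerate}}}
\medskip

By Lemmas~\ref{lem:compress} and~\ref{lem:exchange}, the timetable is feasible and buffered after Step~1 and after every exchange. While $q$ is being processed, $a(q)$ increases with each exchange and stays below $T$. Afterwards the lag of $q$ never changes. So the algorithm stops with an exact timetable after at most $mT$ exchanges.

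This proves $\opt=\buf$. The next lemma removes the dependence of the running time on $T$, and completes the proof of Theorem~\ref{thm:main}.

\begin{lemma}\label{lem:large}
Consider a class of instances that is closed under deleting products and changing transit times. Suppose that, on this class, an admissible buffered timetable of length $T$ can be converted into a feasible exact one of length $T$ in time polynomial in $T$ and the input size. Then this can be done in time polynomial in the input size alone.
\end{lemma}
\begin{proof}
We may assume that $T>8m^2$. By the pigeonhole principle there is $L\in\{3m,6m,\dots,3m(m+1)\}$ such that no $\ell(p)$ lies in $[L-3m,L-1]$. Call $p$ \emph{short} if $\ell(p)<L-3m$, and \emph{long} if $\ell(p)\ge L$. Call $p$ \emph{urgent} if $\ell(p)\ge T-2m$. Urgent products are long, because $T-2m\ge L$.

For the urgent products, subtract $T-2m$ from $b(p)$ and $\ell(p)$. This gives an admissible buffered timetable of length $2m$. Convert it, and add $T-2m$ back. The urgent products now have exact lags and depart in $[0,2m-1]$.

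Insert the other long products one at a time, with exact lags and departures in $[0,2m-1]$. Each product already placed has the same departure step for at most one of these $2m$ choices, and the same arrival step for at most one. So some choice avoids all coincidences. The arrival is before step $T$, since the product is not urgent.

Number the short products $0,1,\dots$, and give the $i$th one departure step $i$ and arrival step $i+L-3m$. This is an admissible buffered timetable of length $L-2m$. Convert it and shift it into the steps $[2m,L-1]$.

Before step $2m$ there are only departures, and from step $L$ on there are only arrivals. In between, all long products are on the road, and the short products follow a feasible timetable. Hence the combined timetable is feasible.
\end{proof}

\section{Approximation Algorithms}\label{sec:apx}

Recall that $h=\lceil10\log_2(2\rho d)/d\rceil$. Put $\kappa=2$ if $d=1$, and $\kappa=1+1/(2\lfloor d/2\rfloor)\le3/2$ if $d\ge2$.

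\begin{theorem}\label{thm:apx}
For uniform product size and arbitrary warehouse capacities, we can compute in polynomial time a feasible schedule with completion time at most
\begin{itemize}
\item[(i)] $\opt+h$, if the carry-out and carry-in capacities have a common divisor $g\ge2$;
\item[(ii)] $\opt+h+1$, if all transit times have the same parity;
\item[(iii)] $\kappa(\opt+h)+5$, in every case.
\end{itemize}
\end{theorem}

In case (i), the completion time is at most $\opt+1$ as soon as $d\ge10\log_2(2\rho d)$.

\subsection{The buffered problem}

We use the following rounding lemma. Its relatives appear in work on bin packing and the discrepancy of permutations~\cite{KK,EPR}. We include the proof because we need an error that depends only on the size of the port concerned.

\begin{lemma}\label{lem:round}
Suppose that each product has a finite set of options, each of which specifies a label at both of its ports. Let the options of each product carry nonnegative rational weights with sum one. Then we can choose one option for each product in polynomial time so that the following holds for every nonempty port $v$ and every $i$. The number of chosen options with label at most $i$ at $v$ exceeds the total weight of all options with label at most $i$ at $v$ by at most $5\log_2(2|P_v|)$.
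\end{lemma}
\begin{proof}
We change the weights gradually, keeping the sum for each product equal to one. An option is \emph{live} while its weight is strictly between $0$ and $1$, and only live weights are changed. A product is live if it has a live option. It then has at least two.

Each port $v$ goes through its own sequence of phases. Suppose that a phase begins with $N\ge1$ live products at $v$. List their live options in order of their labels at $v$. The total weight of the list is $N$. Cut the list into consecutive blocks, closing a block as soon as its weight reaches $4$. There are at most $N/4$ closed blocks, each of weight less than $5$, and a remainder of weight less than $4$. During the phase we require the weight of each closed block to stay constant. The phase ends as soon as at most $N/2$ products at $v$ are live, and a new one begins if any are left.

A port that currently has $N_v>0$ live products thus imposes fewer than $N_v/2$ equations. If $M>0$ products are live, then $\sum_vN_v=2M$. Including one equation for each live product, there are fewer than $2M$ equations on at least $2M$ live weights. So there is a nonzero direction that preserves all of them. Move in that direction until some weight reaches $0$ or $1$, and repeat. Each move takes polynomial time and increases the bit length of the common denominator by a polynomial amount.

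During a phase of $v$, the weight of the remainder is constant too, because the weight of the whole list is constant. The listed options with label at most $i$ consist of some whole blocks and a part of one further block or of the remainder. Their weight therefore changes by less than $5$ in the phase. There are at most $1+\log_2|P_v|$ phases.
\end{proof}

\begin{lemma}\label{lem:buffered}
For arbitrary capacities, an admissible buffered timetable of length at most $\buf+h$ can be computed in polynomial time.
\end{lemma}
\begin{proof}
For a given $T$, let the options of $p$ be the pairs $(i,j)\in[0,2m-1]^2$ with
\[
i+j\le2(T-\tau(p))+1.
\]
These labels count half-steps. Consider the linear program that asks for weights on the options, summing to one for each product, such that each label has total weight at most $d_v/2$ at each port $v$.

This program is feasible for $T=\buf$. To see this, compress an optimal labelling $(x,y)$, so that all labels are below $m$, and put weight $1/2$ on each of $(2x(p),2y(p)+1)$ and $(2x(p)+1,2y(p))$. Also $\tau_{\max}\le\buf\le\tau_{\max}+m-1$, where $\tau_{\max}=\max_p\tau(p)$, as the labels $(r,m-1-r)$ for $r\in[0,m-1]$ show. We can therefore find in polynomial time some $T\le\buf$ for which the program is feasible. Round a solution by Lemma~\ref{lem:round}.

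The function $z\mapsto\log_2(2\rho z)/z$ is nonincreasing on the positive integers, and $|P_v|\le\rho d_v$. So the rounding error at $v$ is at most $hd_v/2$. At most $(i+1+h)d_v/2$ products therefore receive a label at most $i$ at $v$.

Now compress. A product with label $i$ at $v$ has rank $r<(i+1+h)d_v/2$, so its new label $\lfloor r/d_v\rfloor$ is at most $\lfloor(i+h)/2\rfloor$. If $p$ was given the option $(i,j)$, its new labels have sum at most
\[
\lfloor(i+j+2h)/2\rfloor\le T+h-\tau(p).
\]
By \eqref{eq:labels}, they describe an admissible buffered timetable of length $T+h$.
\end{proof}

Lemma~\ref{lem:buffered} and Theorem~\ref{thm:main} prove Theorem~\ref{thm:apx}(i).

\subsection{General capacities}

Parts (ii) and (iii) follow from Lemma~\ref{lem:buffered} and the next two lemmas.

\begin{lemma}\label{lem:parity}
If all transit times have the same parity, then an admissible buffered timetable of length $T$ can be converted in polynomial time into a feasible exact timetable of length $T+1$.
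\end{lemma}
\begin{proof}
If all $\ell(p)$ are odd, subtract one from every $\ell(p)$, every $b(p)$ and $T$, and add it back at the end. Delaying all arrivals by one step preserves feasibility. So we may assume that all $\ell(p)$ are even.

Merge steps $2\theta$ and $2\theta+1$. The maps $\lfloor a/2\rfloor$ and $\lfloor b/2\rfloor$ form an admissible buffered timetable of length $\lceil T/2\rceil$ for the required lags $\ell/2$ and the capacities $2d_v$. Theorem~\ref{thm:main} converts it into a feasible exact timetable $(a',b')$, with stock $S'$. Apply Lemma~\ref{lem:colour} with $g=2$ to obtain classes $C_0$ and $C_1$. For $p\in C_j$, let $p$ depart in step $2a'(p)+j$ and arrive in step $2b'(p)+j$.

The result is exact, and it is admissible by Lemma~\ref{lem:colour}(a). The stock of $w$ after step $2\theta+1$ is $S'(w,\theta)$. By Lemma~\ref{lem:colour}(b), steps $2\theta$ and $2\theta+1$ do not change the stock in opposite directions. So the stock after step $2\theta$ lies between $S'(w,\theta-1)$ and $S'(w,\theta)$.
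\end{proof}

\begin{lemma}\label{lem:general}
For arbitrary capacities and transit times, an admissible buffered timetable of length $T$ can be converted in polynomial time into a feasible exact timetable of length at most $\kappa T+5$.
\end{lemma}
\begin{proof}
First let $d\ge2$. Compress the timetable, round each capacity down to an even number, and compress again with the same ranks and the new capacities. A capacity shrinks by a factor of at most $\kappa$, so a label $z$ becomes a label less than $\kappa(z+1)$. The new labels of $p$ have sum less than $\kappa(T-\tau(p)+2)\le\kappa T+3-\tau(p)$. Theorem~\ref{thm:main} now applies.

Next let $d=1$. Put $\ell'(p)=2\lfloor\ell(p)/4\rfloor$ and $r(p)=\ell(p)-2\ell'(p)\in[0,3]$. The given timetable is also buffered for $\ell'$. Lemma~\ref{lem:parity} gives a feasible timetable $(a',b')$ of length $T+1$ with lags exactly $\ell'$. Let $S'$ be its stock. We set
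\[
a(p)=2a'(p)+o(p),\qquad b(p)=2b'(p)+r(p)+o(p),
\]
where $o(p)\in\{0,1\}$ is still to be chosen, and $o(p)=1$ is required if $r(p)=0$.

Every such choice is exact, has length at most $2T+5$, and respects the carry-out capacities. It also respects storage: since $a(p)\le2a'(p)+1$ and $b(p)\ge2b'(p)+1$, the stock of $w$ after each of the steps $2\theta+1$ and $2\theta+2$ is at most $S'(w,\theta)$.

It remains to respect the carry-in capacity of each warehouse $w$. The possible arrival steps of $p\in P^-(w)$ form a \emph{window}. This is $\{2b'(p)+1\}$ if $r(p)=0$, and otherwise a pair of consecutive steps within $[2b'(p)+1,2b'(p)+4]$. By the marriage theorem, it suffices to show that every interval of $k$ steps contains the windows of at most $kd^-(w)$ products.

Each value of $b'$ is taken by at most $d^-(w)$ products. For $k=1$, only one value of $b'$ can contribute. For $k\ge2$, the odd number $2b'(p)+1$ must lie in a fixed range of $k+2$ consecutive integers, so at most $\lceil(k+2)/2\rceil\le k$ values contribute. A suitable choice therefore exists and can be found by bipartite matching.
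\end{proof}

\section{Problems with No Warehouse Capacity Constraint}\label{sec:nocap}

\subsection{The two-machine flow shop}

In this problem each of $m$ jobs has a unit operation on a first machine, followed by a unit operation on a second machine. The time between the end of the first operation and the start of the second must be exactly $l_j$ (\emph{exact delays}) or at least $l_j$ (\emph{minimum delays}), where $l_j$ is a nonnegative integer. Start times may be taken to be integers, by rounding down.

As noted in~\cite{IKMO}, a job corresponds to a product with transit time $l_j+1$, sent along a single route with unit capacities. The optimal makespans for exact and minimum delays are $\opt+1$ and $\buf+1$, respectively.

\begin{theorem}\label{thm:shop}
In the two-machine flow shop with unit operations, exact delays and minimum delays give the same optimal makespan. A schedule with exact delays whose makespan exceeds the optimum by at most $\lceil10\log_2(2m)\rceil$ can be computed in polynomial time.
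\end{theorem}
\begin{proof}
Storage plays no role, as one warehouse only sends and the other only receives. By Lemmas~\ref{lem:large} and~\ref{lem:buffered}, it suffices to turn \eqref{eq:labels} into equalities in time polynomial in $m$ and $T$, keeping the labels nonnegative and both $x$ and $y$ injective.

Regard each product as an edge $\{x(p),y(p)\}$, possibly a loop, on the nonnegative integers. This multigraph has maximum degree at most $2$. Conversely, orienting the paths and cycles of such a multigraph gives injective maps $x$ and $y$. We may prescribe which end of one given edge becomes its $x$-label.

Suppose that \eqref{eq:labels} is strict for $q$. Put $p_0=q$, and let $p_{i+1}$ be the product with $y(p_{i+1})=x(p_i)+1$. Stop at $p_k$ when there is no such product, or when it is $q$. Raise each $x(p_i)$ by one, and lower the $y$-label of its successor, if it has one, by one.

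Each such pair of changes swaps two adjacent labels, so it changes no degree. If $p_k$ has no successor, then the vertex to which its end moves was not a $y$-label, and so had degree at most one. The maximum degree therefore remains at most $2$. All labels remain nonnegative, and every product other than $q$ keeps its sum. The sum of $q$ stays the same or increases by one.

Reorient the multigraph so that the raised end of $q$ is again $x(q)$, and repeat while \eqref{eq:labels} is strict for $q$. Each round increases $x(q)$, which is at most $T-\tau(q)$. So each product needs at most $T$ rounds.
\end{proof}

\subsection{Periodic schedules}

A \emph{schedule of period $k$} is a map $\varphi\colon P\to\Z_k$ that satisfies constraints (i) and (ii) of Section~\ref{sec:prelim} modulo $k$. The \emph{port graph} is the bipartite multigraph whose vertices are the ports and whose edges are the products. A port $v$ is \emph{saturated} if $|P_v|=kd_v$.

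\begin{theorem}\label{thm:periodic}
Suppose that the product size is uniform and the carry-out and carry-in capacities have a common divisor $g\ge2$. A schedule of period $k$ exists if and only if $k\ge\rho$ and, in each component of the port graph whose ports are all saturated, the transit times sum to $0$ modulo $k$. If it exists, it can be found in polynomial time. In particular, period $\rho+1$ always suffices.
\end{theorem}

Thus, for every $d\ge2$, a bipartite multigraph of maximum degree less than $dk$ has a $k$-edge-colouring with any given delays in which each vertex sees each colour at most $d$ times. The same statement for $d=1$ is the conjecture of~\cite{HWW}.

\begin{proof}
We treat each component separately, and consider maps $a,b\colon P\to\Z_k$ that respect the port capacities. We want $b-a\equiv\tau$.

The condition $k\ge\rho$ is clearly necessary. If all ports are saturated, each residue occurs exactly $m/k$ times as a value of $a$ and as a value of $b$. Hence
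\begin{equation}\label{eq:sum}
\sum_p\bigl(b(p)-a(p)\bigr)\equiv0\pmod k,
\end{equation}
and the second condition is necessary too.

For sufficiency, the case $k=1$ is trivial, and for $k\ge2m$ products can be inserted greedily. Let $2\le k<2m$. We claim that if a product $q$ has an unsaturated port, then we can decrease $b(q)-a(q)$ by one without changing any other difference.

By the symmetry $(a,b)\mapsto(-b,-a)$, assume that this is the outgoing port of $q$. If that port has room in step $a(q)+1$, simply delay the departure. Otherwise perform the exchange of Lemma~\ref{lem:exchange} with steps in $\Z_k$, using only the first stage of the matching. Lemma~\ref{lem:colour} and the verification of the carry-out and carry-in capacities apply unchanged. If the chain is open, the claim is proved. If it is closed, every port has the same number of products in every step as before, all differences are unchanged, and $a(q)$ has increased by one. Some step at the port has room, so repeating this succeeds within $k$ rounds.

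Now choose a last product, at an unsaturated port if there is one. Using a spanning tree of the line graph rooted at this product, order the products so that each of the others shares a port with a later one. Insert them in this order. Give each new product $q$ any steps with room at its two ports, which is possible because $k\ge\rho$.

Unless $q$ is the last product and all ports are saturated, $q$ has a port that is not saturated by the products inserted so far. At most $k-1$ uses of the claim then make its difference correct. In the remaining case, its difference is already correct by \eqref{eq:sum} and the hypothesis.
\end{proof}

\section{Intractability Results and Limitations}\label{sec:hard}

We first show that Theorem~\ref{thm:main} fails for unit capacities in general networks.

\begin{theorem}\label{thm:example}
There is an instance with $13$ uniform-size products, unit carry-out and carry-in capacities, and unlimited storage in which $\buf\le4<\opt$.
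\end{theorem}
\begin{proof}
Take $T=4$ and write $D(p)=T-\tau(p)$. A gadget has sources $u_1,u_2$, sinks $v,w_1,w_2$, and the following six products.
\[
\begin{array}{c|cccccc}
\text{product}&u_1v&u_1w_1&u_1w_2&u_2v&u_2w_1&u_2w_2\\ \hline
D&2&1&2&2&2&1\\
\text{a valid labelling}&(0,2)&(1,0)&(2,0)&(2,0)&(1,1)&(0,1)
\end{array}
\]
Add a second copy with sources and sinks interchanged, and let $v'$ be its copy of $v$. Add a product from $v'$ to $v$ with $D=3$. Giving it the labels $(1,1)$ shows that $\buf\le4$.

In an exact labelling, the labels of a gadget sum to $10$. Those at $u_1,u_2,w_1,w_2$ sum to at least $3+3+1+1=8$. So the two labels at $v$ are $\{0,1\}$ or $\{0,2\}$. In the first case we may assume by symmetry that $u_1v$ has $(2,0)$ and $u_2v$ has $(1,1)$. This forces, in order,
\[
u_2w_2\colon(0,1),\qquad u_2w_1\colon(2,0),\qquad u_1w_1\colon(0,1),\qquad u_1w_2\colon(1,1),
\]
and label $1$ is repeated at $w_2$. Hence the gadgets use labels $0$ and $2$ at both $v$ and $v'$. The last product needs two labels with sum $3$, and one of them is $0$ or $2$. So no exact labelling exists.
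\end{proof}

Finally, we examine the additive error in Theorem~\ref{thm:apx}(i). An instance of {\sc Numerical 3-Dimensional Matching} (N3DM) consists of an integer $K$ and three lists $\alpha,\beta,\gamma$, each of $N$ integers in $[0,K]$, with total sum $NK$. A \emph{good triple} has one entry from each list and sum at most $K$. Deciding whether there are $N$ disjoint good triples is strongly NP-complete~\cite{GJ}.

\begin{theorem}\label{thm:hard}
Consider uniform product size, with all carry-out and carry-in capacities equal to $d$.
\begin{itemize}
\item[(i)] The reallocation problem is strongly NP-hard for every fixed $d\ge2$. It is also strongly NP-hard when $d$ is part of the input and $h=1$.
\item[(ii)] Suppose that, for $d=2$, a polynomial-time algorithm achieves completion time $\opt+f(m)$, where $f$ is nondecreasing and integer-valued. Then, in every unary yes-instance of N3DM, we can find $N-4f(8N(K+1))$ disjoint good triples in polynomial time.
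\end{itemize}
\end{theorem}
\begin{proof}
Index the lists by $[0,N-1]$ and put
\[
T=2N(K+1),\quad X_i=2N\alpha_i+i,\quad Y_j=2N\beta_j+j,\quad D_k=T-1-2N\gamma_k.
\]
The $X_i$ are distinct elements of $[0,T-1]$, and so are the $Y_j$. Moreover, $X_i+Y_j\le D_k$ if and only if $(\alpha_i,\beta_j,\gamma_k)$ is good.

Create $N$ \emph{main} products from a warehouse $u$ to a warehouse $v$, with transit times $T-D_k$. For each $z\in[0,T-1]$, create \emph{fillers} of index $z$ with transit time $T-z$, each going from $u$ to a new sink of its own. There are $d-1$ of them if $z$ is one of the $X_i$, and $d$ otherwise. In the same way, create fillers from new sources to $v$, using the $Y_j$. Then $\rho=T$ and $m\le2dT$.

Suppose that there are $N$ disjoint good triples. Label the main products by the corresponding pairs $(X_i,Y_j)$. Give a filler of index $z$ the label $z$ at $u$ or $v$, and $0$ at its other port. This shows that $\buf\le T$, so $\opt\le T$ by Theorem~\ref{thm:main}.

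Conversely, take a schedule with completion time at most $T+f$, for an integer $f\ge0$, and view it as a labelling of length $T+f$. A filler of index $z$ has labels at most $z+f$. Counting the places at $u$ shows, for each $z\in[-1,T-1]$, that at most $df+|\{i\mid X_i\le z\}|$ main products have a label at most $z+f$ there.

Let $X_{(r)}$ be the $r$th smallest of the $X_i$. Taking $z=X_{(r)}-1$, we see that the $(df+r)$th smallest label of a main product at $u$ is at least $X_{(r)}+f$. Assign $X_{(r)}$ to that product, for $1\le r\le N-df$, and do the same at $v$. At least $N-2df$ main products receive both an $X_i$ and a $Y_j$. For such a product $k$,
\[
X_i+Y_j\le(D_k+f)-2f\le D_k.
\]
We have found $N-2df$ disjoint good triples.

Taking $f=0$ proves (i), where the choice $d=200T$ ensures $h=1$. Taking $d=2$ proves (ii).
\end{proof}

By part (i), the guarantee $\opt+1$ for large capacities with a common divisor is best possible unless $\mathrm{P}=\mathrm{NP}$. By part (ii), an error of $o(\log m)$ for capacity $2$ would leave only $o(\log N)$ triples unmatched in N3DM with polynomially bounded entries. The known methods for the closely related problem of packing three items per bin lose $O(\log N)$~\cite{KK,EPR}. Constant additive error has recently been ruled out for bin packing unless $\mathrm{P}=\mathrm{NP}$~\cite{OAI}, even with three items per bin~\cite{DA}. Our reduction needs unary entries, and we do not claim that those lower bounds transfer.

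\end{document}
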